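# A Short Convergence Proof for the Iterative Solution of $AXB=C$ under a Linear Matrix Inequality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Huang and Ma's global convergence theorem for their iteration for the real matrix equation $AXB=C$ under the entrywise constraint $DXE\ge F$. Convergence of the residuals follows from one identity and a telescoping sum, which also bounds the sum of the squared errors. The polar decomposition that describes the limit is obtained by a short induction from ordinary least squares. No rank or feasibility assumption is made, and no compactness argument, closedness of a cone, or theorem of convex analysis is used.

## 1. Introduction

This note concerns the system

$$AXB=C,\qquad DXE\ge F \tag{1}$$

for an unknown $X\in R^{m\times n}$, with data $A\in R^{p\times m}$, $B\in R^{n\times q}$, $C\in R^{p\times q}$, $D\in R^{s\times m}$, $E\in R^{n\times t}$, and $F\in R^{s\times t}$.

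Dax [1] proposed a fixed matrix iteration for solving linear inequalities in the least squares sense, and Lei [2] gave an inexact version. Peng et al. [3] treated the equation $AX=B$ under a matrix inequality. Huang and Ma [4] applied the same kind of iteration to (1). Their main result [4, Theorem 10] says that its residuals converge to the two parts of a polar decomposition. Their proof uses the closedness of a finitely generated cone, Moreau's theorem [5], a descent estimate, and an analysis of cluster points.

The shortest other route we know treats the iteration as alternating projections between an affine space and an orthant, and invokes the theory of Cheney and Goldstein [6] or Bauschke and Borwein [7]. One must then also show that the distance between the two sets is attained. Contesse et al. [8] give several proofs of this attainment. It also follows from the closedness of finitely generated cones, which Kager [9] derives briefly from the Bolzano–Weierstrass theorem.

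We prove the whole theorem, including existence and uniqueness of the decomposition, without these tools. Convergence comes from the identity (9) below. Existence comes from Lemma 1, which replaces the closedness of the cone, the existence of a nearest point, and the optimality conditions at that point. Beyond elementary inequalities, we use only orthogonal projection onto a linear subspace.

The underlying ideas have precedents. Our telescoping inequality is an instance of the Fejér monotonicity familiar from projection methods [6, 7]. Induction through the two linear states of one constraint is known in linear complementarity (see Murty [10] and Fukuda and Terlaky [11]). Comparing two solutions through orthogonality and monotonicity is classical in network theory (see Minty [12]). The contribution here is the reduction of the theorem to two short direct computations.

We write $A^+$ for the Moore–Penrose inverse, $\langle Y,Z\rangle=\operatorname{tr}(Z^TY)$ for the inner product, and $\|\cdot\|$ for the Frobenius norm. Matrix inequalities are entrywise, and $[R]_+$ is obtained by applying $x_+=\max\{x,0\}$ to each entry of $R$. Thus

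$$R=[R]_+-[-R]_+,\qquad \langle [R]_+,[-R]_+\rangle=0. \tag{2}$$

Section 2 sets up the problem, Section 3 constructs the decomposition, and Section 4 proves convergence. Section 5 gives an example, and Section 6 concludes.

## 2. Reformulating the Problem

Define

$$\mathscr T(G)=D\,(G-A^+AGBB^+)\,E,\qquad \widetilde F=F-DA^+CB^+E. \tag{3}$$

By Penrose [13], $AXB=C$ is solvable exactly when $AA^+CB^+B=C$, and its solutions are then $X=A^+CB^++G-A^+AGBB^+$ with $G\in R^{m\times n}$. In that case (1) becomes $\mathscr T(G)\ge\widetilde F$. This motivates (3) but is not needed in the convergence proof.

Let $\mathscr V\subseteq R^{s\times t}$ be the range of the linear map $\mathscr T$, and put

$$\mathscr M=\{U-Z\mid U\in\mathscr V,\ Z\ge0\},\qquad \mathscr N=\{Y\mid Y\perp\mathscr V,\ Y\ge0\}. \tag{4}$$

These are the cones of [4], since the adjoint of $\mathscr T$ is $Y\mapsto D^TYE^T-A^+AD^TYE^TBB^+$. Testing $\langle U-Z,Y\rangle\le 0$ first with $Z=0$ and then with $U=0$ shows that $\mathscr N$ is the polar cone of $\mathscr M$. A *polar decomposition* of $\widetilde F$ is a representation

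$$\widetilde F=Q^*+Y^*,\qquad Q^*\in\mathscr M,\quad Y^*\in\mathscr N,\quad \langle Q^*,Y^*\rangle=0. \tag{5}$$

## 3. Existence of the Polar Decomposition

The statement of [4, Theorem 10] presupposes that a decomposition (5) exists. The sole purpose of this section is to prove that it does.

**Lemma 1.** *Let $\Phi(R)=(\varphi_{ij}(r_{ij}))$ for $R=(r_{ij})\in R^{s\times t}$, where each $\varphi_{ij}(x)$ is one of the functions $x$, $0$, and $x_+$. Then some $R\in\widetilde F+\mathscr V$ satisfies $\Phi(R)\perp\mathscr V$.*

*Proof.* We use induction on the number of positions carrying $x_+$.

If there are none, $\Phi$ is the linear map that sets certain entries to zero. Choose $R\in\widetilde F+\mathscr V$ minimizing $\|\Phi(R)\|$, which is an ordinary linear least squares problem. Its normal equations give $\langle\Phi(R),U\rangle=\langle\Phi(R),\Phi(U)\rangle=0$ for all $U\in\mathscr V$.

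Otherwise, fix a position carrying $x_+$. Replace that function by $x$ to obtain $\Phi'$, and by $0$ to obtain $\Phi''$. Let $R'$ and $R''$ be the matrices given by the induction hypothesis, and let $a$ and $b$ be their entries in that position. If $a\ge0$, then $\Phi(R')=\Phi'(R')$ and we take $R=R'$. If $b\le0$, then $\Phi(R'')=\Phi''(R'')$ and we take $R=R''$. The remaining case $a<0<b$ is impossible, since it would give

$$0=\langle R'-R'',\ \Phi'(R')-\Phi''(R'')\rangle\ \ge\ (a-b)\,a\ >\ 0.$$

Here the equality holds because $R'-R''\in\mathscr V$. The first inequality holds because, in every other position, $\Phi'$ and $\Phi''$ apply the same nondecreasing function. □

**Corollary 2.** *The matrix $\widetilde F$ has a polar decomposition.*

*Proof.* Take $R$ from Lemma 1 with $\Phi=[\,\cdot\,]_+$. By (2), the matrices $Y^*=[R]_+$ and $Q^*=(\widetilde F-R)-[-R]_+$ satisfy (5). □

## 4. The Iteration and Its Convergence

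The following is [4, Algorithm 8]. Since the theorem concerns the infinite sequence, we leave the stopping test to Remark 5.

**Algorithm 3.** Start from any $G_0\in R^{m\times n}$ and repeat these steps for $k=0,1,2,\dots$.

*Step 1.* Put $R_k=\widetilde F-\mathscr T(G_k)$, $Y_k=[R_k]_+$, and $Z_k=[-R_k]_+$.

*Step 2.* Choose any minimizer $W_k$ of $\|\mathscr T(W)-Y_k\|$, and put $G_{k+1}=G_k+W_k$.

Let $P$ be the orthogonal projection onto $\mathscr V$. Step 2 says that $\mathscr T(W_k)=P(Y_k)$, so

$$R_k=Y_k-Z_k,\qquad R_{k+1}=R_k-P(Y_k). \tag{6}$$

**Theorem 4.** *The matrix $\widetilde F$ has exactly one polar decomposition $\widetilde F=Q^*+Y^*$. For every $G_0$ and every choice of the minimizers $W_k$,*

$$\lim_{k\to\infty}Y_k=Y^*,\qquad \lim_{k\to\infty}\big(D(G_k-A^+AG_kBB^+)E-Z_k\big)=Q^*. \tag{7}$$

*Moreover, whenever $Q^*=U^*-Z^*$ with $U^*\in\mathscr V$ and $Z^*\ge0$,*

$$\sum_{k=1}^\infty\|Y_k-Y^*\|^2\le\|Z_0-Z^*\|^2. \tag{8}$$

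*Proof.* Take any polar decomposition (one exists by Corollary 2), and write $Q^*=U^*-Z^*$ as in the statement. Then $P(Y^*)=0$ and $\langle Y^*,Z^*\rangle=0$. Put $R^*=\widetilde F-U^*=Y^*-Z^*$. Since $R_k-R^*\in\mathscr V$, (6) gives

$$R_{k+1}-R^*=P(R_k-R^*-Y_k+Y^*)=P(Z^*-Z_k). \tag{9}$$

The left side equals $(Y_{k+1}-Y^*)+(Z^*-Z_{k+1})$. By (2), these two summands have inner product $\langle Y_{k+1},Z^*\rangle+\langle Y^*,Z_{k+1}\rangle\ge0$. As $P$ does not increase norms,

$$\|Y_{k+1}-Y^*\|^2+\|Z_{k+1}-Z^*\|^2\le\|Z_k-Z^*\|^2. \tag{10}$$

Summing over $k$ gives (8). Hence $Y_k\to Y^*$ and $\mathscr T(G_k)-Z_k=\widetilde F-Y_k\to Q^*$. The sequence $Y_k$ does not depend on the decomposition chosen, so the decomposition is unique. □

*Remark 5.* By (8), $\sum_{k\ge1}\|Y_{k+1}-Y_k\|^2\le4\|Z_0-Z^*\|^2$. For each $\varepsilon>0$, the stopping test $\|Y_{k+1}-Y_k\|\le\varepsilon$ of [4] is therefore met at some $k\le1+4\|Z_0-Z^*\|^2/\varepsilon^2$.

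*Remark 6.* The limit $Y^*=[\widetilde F-U^*]_+$ is the smallest violation of the inequality $\mathscr T(G)\ge \widetilde F$. Indeed, every $Y=[\widetilde F-\mathscr T(G)]_+$ satisfies $\langle Y,Y^*\rangle\ge\langle\widetilde F,Y^*\rangle=\|Y^*\|^2$, so $\|Y\|\ge\|Y^*\|$. Thus (1) is solvable exactly when $AA^+CB^+B=C$ and $Y^*=0$, which recovers the criterion of [4, Theorem 7].

## 5. A Worked Example

*Example 7.* Let $A=(0\ \ 1)$, $B=E=1$, $C=0$, and

$$D=\begin{pmatrix}1&0\\-1&0\\1&0\end{pmatrix},\qquad F=\begin{pmatrix}1\\1\\-3\end{pmatrix}.$$

Then $\widetilde F=F$ and $\mathscr T(G)=g\,(1,-1,1)^T$, where $g$ is the first entry of $G$. The inequalities are inconsistent, with $Y^*=(1,1,0)^T$ and $Z^*=-Q^*=(0,0,3)^T$. Starting from $g_0=1$, Algorithm 3 gives

$$g_k=3^{-k},\qquad Y_k=(1-g_k,\ 1+g_k,\ 0)^T,\qquad Z_k=(0,\ 0,\ 3+g_k)^T.$$

The two sides of (8) are $1/4$ and $1$.

Here $\widetilde F=(-1,-1,-3)^T+(2,2,0)^T$ is another sum of an element of $\mathscr M$ and an element of $\mathscr N$. So membership in the two cones does not by itself identify the polar decomposition. The cluster point argument in [4] checks only this membership and needs a further step for orthogonality. The proof above needs no such step, because it compares $Y_k$ with $Y^*$ from the start.

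## 6. Conclusion

The convergence theorem of Huang and Ma follows from the identity (9), and the decomposition in its statement follows from a finite induction. The argument also yields the error bound (8). It uses nothing about $\mathscr T$ except linearity, so it applies equally when $X$ ranges over any other nonempty affine space of real matrices.
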